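# Distributed computation of fixed points of 1-nonexpansive maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a map of $R^d$ that is nonexpansive in the 1-norm and has a fixed point. We study its distributed relaxed iteration. The stepsizes are nonincreasing and square summable but not summable, the delays have bounded means, and the update frequencies are bounded below but otherwise arbitrary. With $t_n$ the sum of the first $n$ stepsizes, the residual is shown to be almost surely $O(t_n^{-1+\kappa})$ for every $\kappa>0$. No boundedness of the iterates is assumed. For semialgebraic $F$, the iterates converge to a fixed point along a path of finite length. For general $F$ and $d\ge6$, their distance from the fixed point set can tend to infinity. This leads to a converse of Borkar's theorem on $\infty$-nonexpansive maps: for $d\ge6$, it holds only for weighted $\infty$-norms.

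**Keywords.** Distributed algorithm; 1-nonexpansive map; tapering stepsize; unbalanced updates; rate of convergence.

## 1. Introduction

Equilibria of flow networks, clearing vectors and stationary distributions are fixed points of maps $F:R^d\to R^d$ satisfying

$$\|F(x)-F(y)\|\le\|x-y\|,\qquad \|x\|=\sum_i|x_i|. \tag{1}$$

We call such maps 1-nonexpansive. Condition (1) limits the total influence that a component exerts, whereas nonexpansivity in the $\infty$-norm limits the total influence that it receives.

The classical theory of distributed computation concerns the $\infty$-norm [1, 13]. In particular, Borkar [4] proved that with tapering stepsizes the iterates of an $\infty$-nonexpansive map approach its fixed point set, despite random delays and update frequencies that fluctuate for ever. His proof rests on the fact that balls around fixed points are invariant. In the 1-norm this fails, and even boundedness of the iterates is in question.

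Other results restrict either the schedule or the map. In [5, 14], local clocks and a balance condition make the limiting o.d.e. synchronous. The Hilbert space results of [10, 12] draw components from a fixed distribution. For linear maps, the monotonicity of the 1-norm of the residual is well known [9, 11], and it is our starting point. It does not by itself force the residual to zero (see Remark 7 of [11]). The present paper treats nonlinear 1-nonexpansive maps under unbalanced schedules, and determines how much of the conclusion of [4] survives.

The algorithm and the results are stated below. Section 2 analyses a perturbed o.d.e. and contains the main arguments. Sections 3–5 prove the three theorems, and §6 gives examples.

Let $G=\{x\mid F(x)=x\}$. The stepsizes $a(n)\in(0,1)$ are deterministic and satisfy

$$a(n+1)\le a(n),\qquad \sum_n a(n)=\infty,\qquad \sum_n a(n)^2<\infty. \tag{2}$$

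Put $t_n=\sum_{k<n}a(k)$. Given random sets $Y_n\subset\{1,\dots,d\}$ and random delays $\tau_{ij}(n)\in\{0,\dots,n\}$, the algorithm is that of [4]:

$$X_i(n+1)=X_i(n)+a(n)\big[F_i\big(X_1(n-\tau_{i1}(n)),\dots,X_d(n-\tau_{id}(n))\big)-X_i(n)\big]\mathbb I\{i\in Y_n\}. \tag{3}$$

We make two assumptions.

**(A1)** There are $B\ge1$ and $\delta>0$ such that, for all $i$ and $n$,
$$P(i\in Y_n\cup\dots\cup Y_{n+B-1}\mid Y_0,\dots,Y_{n-1})\ge\delta\quad\text{a.s.}$$

**(A2)** $\sup_{i,j,n}E[\tau_{ij}(n)]<\infty$.

The irreducibility condition of [4] implies (A1). The moment condition there implies (A2) when its exponent is at least one.

**Theorem 1.1.** *Let $F$ be 1-nonexpansive with $G\ne\emptyset$, and assume (2), (A1) and (A2). Then the following hold a.s.*

*(a) For every $\kappa>0$,*
$$\|F(X(n))-X(n)\|=O(t_n^{-1+\kappa}),\qquad \|X(n)\|=O(t_n^{\kappa}).$$

*(b) If $G$ is bounded, then $X(n)\to G$.*

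*(c) If $F$ is semialgebraic, then $\sum_n\|X(n+1)-X(n)\|<\infty$, the iterates converge to a point of $G$, and the residual is $o(1/t_n)$.*

The implied constants may depend on $F$ and on the sample path. The exponent $-1$ cannot be improved (§6). For comparison, the general bound for the synchronous iteration is $O(t_n^{-1/2})$, with a constant that is uniform over normed spaces [7].

One might expect (b) to hold for every $G$. It does not. Call an implementation *simple* if there are no delays and $Y_n$ ranges over a fixed family of sets covering $\{1,\dots,d\}$, each having conditional probability bounded away from zero given the past. Simple implementations meet the conditions on schedules and delays both here and in [4].

**Theorem 1.2.** *Let $d\ge6$, let (2) hold and let $\varepsilon>0$. There are a 1-nonexpansive $F$ with $G\neq\emptyset$, an initial point and a simple implementation for which $\operatorname{dist}(X(n),G)\to\infty$ with probability at least $1-\varepsilon$.*

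**Theorem 1.3.** *Let $d\ge6$ and let (2) hold. Every norm on $R^d$ that is not of the form $\max_i w_i|x_i|$ admits a nonexpansive $F$ with $G\ne\emptyset$, an initial point and a simple implementation for which $\operatorname{dist}(X(n),G)$ is unbounded with positive probability.*

## 2. An associated o.d.e.

Throughout this section $F$ is 1-nonexpansive and, after a translation, $0\in G$. Write $h(x)=F(x)-x$ and $m(x)=\|h(x)\|$. Both are 2-Lipschitz. A *sign vector* of $z$ is any $\sigma\in\{-1,1\}^d$ with $\sigma\cdot z=\|z\|$. A path is *monotone* if each of its components is. Medians are taken componentwise, and $e_i$ are the unit vectors.

**Lemma 2.1.** *(i) If $\sigma$ is a sign vector of $y-x$, then $\sigma\cdot h(y)\le\sigma\cdot h(x)$.*

*(ii) $m(\operatorname{med}(x,y,z))\le m(x)+m(y)+m(z)$.*

*(iii) For every $\varepsilon>0$, there is a continuous monotone path from $x$ to $y$ on which $m\le2m(x)+m(y)+\varepsilon$.*

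*Proof.* (i) We have $\sigma\cdot(F(y)-F(x))\le\|y-x\|=\sigma\cdot(y-x)$.

(ii) Let $u$ be the median. In each component, one of $u-x$, $u-y$, $u-z$ vanishes and the other two can be given opposite signs. So their sign vectors can be chosen to add up to a sign vector of $h(u)$. Add the three inequalities from (i).

(iii) After reflections, assume $x\le y$. Fix a large integer $N$ and put $\Delta_i=(y_i-x_i)/N$, $\Delta=\max_i\Delta_i$. For a point $q$, let
$$U=\{i\mid q_i<y_i\},\qquad P(q)=\sum_{i\in U}h_i(q)^+.$$
Starting at $x$, move repeatedly from $q$ to $q'=q+\Delta_ie_i$, where $i\in U$ maximizes $h_i(q)$.

The vector $h(q')$ is within $\Delta_i$ of $h(q)-\Delta_ie_i$. Hence $P(q')\le P(q)$ if $h_i(q)\ge\Delta_i$, and $P(q')\le(d+1)\Delta$ otherwise. So $P\le m(x)+(d+1)\Delta$ at all vertices. Apply (i) to $q-y$, with $\sigma_i=-1$ on $U$ and $\sigma_ih_i(q)\ge0$ elsewhere. This gives $m(q)-2P(q)\le m(y)$, and the claim follows for large $N$. □

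Consider a locally Lipschitz solution of

$$\dot x_i(t)=\mu_i(t)\big(h_i(x(t))+\xi_i(t)\big),\qquad 0\le\mu_i(t)\le1, \tag{4}$$

with $\xi$ locally integrable. If $D$ is diagonal with entries in $[0,1]$ and $x'=x+D(h(x)+\xi)$, then
$$h(x')=F(x')-F(x)+(I-D)h(x)-D\xi,$$
so $m(x')\le m(x)+2\|D\xi\|$. Applying this at points of differentiability gives

$$m(x(t))\le m(x(s))+2\int_s^t\|\xi\|,\qquad s\le t. \tag{5}$$

Define
$$M(t)=1+\max_{s\le t}\big(\|x(s)\|+s\,m(x(s))\big),\qquad \beta_k=\frac{2^k}{M(2^{k+1})}\int_{2^k}^{2^{k+1}}\|\xi\|.$$
We impose the following conditions.

**(H1)** There is $\alpha>0$ such that, for every $\ell>0$ and every $i$, $\int_t^{t+\ell}\mu_i\ge2\alpha\ell$ for all large $t$.

**(H2)** $\sum_k\beta_k<\infty$.

**Theorem 2.1.** *Under (H1) and (H2), $M(t)=O(t^\kappa)$ for every $\kappa>0$.*

The proof needs four lemmas. An *$\eta$-trajectory* on a compact interval $J$ is a continuous path $y$ with finitely many linear pieces, together with a function $v$ constant on each piece, such that
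$$\dot y_i=\lambda_iv_i\ \text{ with }\lambda_i(t)\in[\alpha,1],\qquad \|v-h(y)\|\le\eta,$$
and $m(y(t))\le m(y(s))+\eta$ for $s\le t$.

Component $i$ *retraces* at time $t$ if $v_i(t)\ne0$ and $y_i(s)=y_i(t)$ for some $s<t$ in $J$. Let $W(t)$ be the sum of $|v_i(t)|$ over the retracing components. The key estimate says that retracing must be paid for by a loss of residual.

**Lemma 2.2.** *Let $y$ be an $\eta$-trajectory with $m(y(s))-m(y(t))\le\ell$ for all $s\le t$ in $J$. If $c>0$ and $c\ge\ell/2+2\eta$, then*
$$\int_J\Big[\big(1+W(t)/c\big)^{1/d}-1\Big]dt\le|J|/\alpha.$$

*Proof.* Discard the breakpoints (including the ends of $J$), and the finitely many times at which a moving component takes a value that it also takes at a breakpoint. If $i$ retraces at $t$, let $s_i(t)$ be the last earlier time at which $y_i$ equals $y_i(t)$. Then $v_i(s_i)$ is nonzero and opposite in sign to $v_i(t)$. Put
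$$\rho_i(t)=|v_i(t)|/|v_i(s_i(t))|,$$
and put $\rho_i(t)=0$ if $i$ does not retrace.

The map $s_i$ is injective, since $t$ is the first return to the level $y_i(s_i)$. It is locally affine, with $|s_i'|=|\dot y_i(t)|/|\dot y_i(s_i)|\ge\alpha\rho_i$. Hence

$$\int_J\rho_i\le|J|/\alpha. \tag{6}$$

Fix $t$ and a retracing $i$. Choose a sign vector $\sigma$ of $y(t)-y(s_i)$, resolving ties so that $\sigma_kv_k(t)\ge0$. Then $\sigma_iv_i(s_i)<0$. If $\sigma_kv_k(t)<0$, then at time $t$ the component $y_k$ is moving towards the different value $y_k(s_i)$. By the intermediate value theorem, $k$ retraces and $s_k>s_i$. Lemma 2.1(i) now gives
$$\|v(t)\|-2\sum_{k:\,s_k>s_i}|v_k(t)|\le\sigma\cdot v(t)\le\sigma\cdot v(s_i)+2\eta\le\|v(s_i)\|-2|v_i(s_i)|+2\eta.$$
Since $\|v(s_i)\|-\|v(t)\|\le\ell+2\eta$, it follows that
$$|v_i(t)|\le\rho_i(t)\Big(c+\sum_{k:\,s_k>s_i}|v_k(t)|\Big).$$
Use this for the retracing components in order of decreasing $s_i$. We obtain
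$$1+W/c\le\prod_i(1+\rho_i)\le\Big(1+\frac1d\sum_i\rho_i\Big)^d.$$
Now apply (6). □

**Lemma 2.3.** *There is $C=C(d,\alpha)$ such that every $\eta$-trajectory on $[0,T]$ satisfies*
$$m(y(T))\le\tfrac14m(y(0))+C\big(\eta+\operatorname{dist}(y(0),G)/T\big).$$

*Proof.* Put $\varepsilon=(1+2/\alpha)^{-d}/18$ and $r_k=(1-\varepsilon)^km(y(0))$. We may assume $r_0>0$ and $\eta\le\varepsilon r_0/8$, since the claim is otherwise immediate.

Let $K$ be the first index with $r_K<r_0/8$. Let $T_k$ be the first time at which $m(y)=r_k$, or $T$ if there is none. Take $p\in G$ nearest to $y(0)$ and put $R_k=\|y(T_k)-p\|$.

Consider a nondegenerate interval $J=[T_k,T_{k+1}]$ with $k<K$. On it, $|m(y)-r_k|\le\varepsilon r_k$ and $\eta\le\varepsilon r_k$. Lemma 2.2 with $c=3\varepsilon r_k$ and Markov's inequality show that $W\le r_k/6$ on at least half of $J$.

Call $i$ *inward* if $v_i(y_i-p_i)<0$. By Lemma 2.1(i), the sum of $|v_i|$ over inward components is at least $(\|v\|-\eta)/2\ge r_k/3$. An inward component that is not retracing is crossing, for the first time in $J$, a value between $y_i(T_k)$ and $p_i$. The total distance covered in this way is at most $R_k$. Since also $\|v\|\le2r_k$, we get
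$$\alpha r_k|J|/12\le R_k,\qquad R_{k+1}\le(1+24/\alpha)R_k.$$

Thus $r_0T_K\le CR_0$. If $T_K=T$, the claim follows from $m(y(T))\le r_0+\eta$. Otherwise $m(y(T))\le r_K+\eta$. □

**Lemma 2.4.** *Assume (H1) and let $0<\rho<1$. For all large $T$ and all $T'\ge T+1$, there is an $\eta$-trajectory $y$ on $[T,T']$ that agrees with $x$ at both ends and satisfies $\|y-x\|\le\eta$, where*
$$\eta=\rho\,m(x(T))+C(\rho,d,\alpha)\int_T^{T'}\|\xi\|.$$

*Proof.* Let $E$ be the integral and $\ell=\rho/(8d)$. Divide $[T,T']$ into windows with lengths in $[\ell,2\ell]$, and let $y$ interpolate $x$ linearly between their ends. By (5), for $s,t$ in one window,
$$\|y(t)-x(s)\|\le\omega:=2\ell\big(m(x(T))+2E\big)+E.$$
Let $\lambda_i\in[\alpha,1]$ be the mean of $\mu_i$ on the window. Then $v_i=\dot y_i/\lambda_i$ is the $\mu_i$-weighted mean of $h_i(x)+\xi_i$, so $|v_i-h_i(y)|\le2\omega+E/(2\alpha\ell)$. Finally, (5) gives $m(y(t))\le m(y(s))+2E+4\omega$ for $s\le t$. □

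The last lemma is a comparison principle that uses only the signs of the velocities.

**Lemma 2.5.** *Let $q:[0,1]\to R^d$ be continuous and nondecreasing. Let $y$ be continuous on $[s_0,s_1]$ and locally Lipschitz on $(s_0,s_1]$, with $y\le q(1)$ and $y(s_0)\le q(0)$. Suppose that $v_i$ has the sign of $\dot y_i$ a.e., and that for each $\theta$,*
$$\sum_{i:\,y_i(s)>q_i(\theta)}v_i(s)\le0\quad\text{for a.e. }s.$$
*Then $y\le q(0)$ throughout.*

*Proof.* Let $N(t,\theta)=\{i\mid\max_{[s_0,t]}y_i>q_i(\theta)\}$. If the claim fails, choose a nonempty $N(t,\theta)$ of least cardinality, and an index $i$ in it.

There is a set of times $t'<t$ of positive measure at which $y_i$ equals its running maximum, $y_i(t')>q_i(\theta)$ and $\dot y_i(t')>0$. Choose one at which the hypotheses hold for all rational parameters. Let $\theta'>\theta$ be the least parameter with $q_i(\theta')=y_i(t')$.

Letting rational parameters increase to $\theta'$, we find $k$ with $\dot y_k(t')<0$ and $y_k(t')\ge q_k(\theta')$. So $k\in N(t',\theta')$. But $N(t',\theta')\subset N(t,\theta)\setminus\{i\}$, contradicting minimality. □

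*Proof of Theorem 2.1.* We first show that the residual tends to zero. Polynomial growth would then produce, after rescaling, a path that escapes from a fixed point. Lemma 2.5 will exclude this.

*Step 1: $m(x(t))\to0$.* Put $I_K=\int_0^{2^K}\|\xi\|$ and $N_K=\max_{k\le K}2^{-k}M(2^k)$. By (4) and (5), $N_K\le\text{const}+5I_K$. Also
$$I_K\le I_{k_0}+2N_K\sum_{k\ge k_0}\beta_k.$$
Taking $k_0$ large shows that $\int_0^\infty\|\xi\|<\infty$. So $m(x(t))$ converges, by (5).

Lemmas 2.3 and 2.4, with $\rho$ small, give for large $T$ and $T'\ge T+1$

$$m(x(T'))\le\tfrac38m(x(T))+C\Big(\int_T^{T'}\|\xi\|+\frac{\operatorname{dist}(x(T),G)}{T'-T}\Big). \tag{7}$$

Letting $T'\to\infty$ and then $T\to\infty$ shows that the limit is zero.

*Step 2: rescaling.* Suppose that $M(t)$ is not $O(t^\kappa)$. As in the classical method of Pólya peaks, let $T_j\to\infty$ be powers of two at which $2^{-k\kappa}M(2^k)$ sets a record. Put $M_j=M(T_j)$. Then $M(sT_j)\le(2s)^\kappa M_j$ for $1/T_j\le s\le1$. Moreover $M(T_j/2)<M_j$, so the maximum defining $M_j$ is attained in $[T_j/2,T_j]$.

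For fixed $s\in(0,1)$, we have $m(x(sT_j))\le M_j/(sT_j)$, and (H2) gives $\int_{sT_j}^{T_j}\|\xi\|=o(M_j/T_j)$. Lemma 2.4 and a diagonal choice give $s_j\to0$ and $o(M_j/T_j)$-trajectories approximating $x$ on $[s_jT_j,T_j]$.

Divide time by $T_j$ and space by $M_j$. We obtain $\eta_j$-trajectories $(y^j,v^j)$ on $[s_j,1]$, with $\eta_j\to0$, for the fields
$$h^j(z)=(T_j/M_j)\,h(M_jz).$$
Lemmas 2.1 and 2.2 are invariant under this scaling. Also,
$$\|y^j(s)\|\le\min(1,(2s)^\kappa)+o(1),\qquad \|v^j(s)\|\le1/s+o(1).$$

Pass to a subsequence along which, locally on $(0,1]$:

- $y^j\to y$ uniformly;
- $(v_i^j)^\pm\to w_i^\pm$ weakly;
- $\|h^j(y^j)\|\to\bar m$ pointwise, with $\bar m$ nonincreasing (Helly's theorem).

Setting $y(0)=0$ makes $y$ continuous on $[0,1]$. Put $v=w^+-w^-$.

*Step 3: no cancellation in the limit.* On an interval $J=[s,s']\subset(0,1]$, let $V^+$ and $V^-$ be the upward and downward variations of $y^j_i$. The distance it covers without retracing is the length of its range, which is at most $\max(V^+,V^-)$. Hence
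$$\min(V^+,V^-)\le\int_JW\le(2/s)^{1-1/d}\int_JW^{1/d}$$
for large $j$. Applying Lemma 2.2 and letting $j\to\infty$, we get
$$\alpha\min\Big(\int_Jw_i^+,\int_Jw_i^-\Big)\le(2/s)^{1-1/d}(1+1/\alpha)\,|J|\,\big(\bar m(s)-\bar m(s')\big)^{1/d}.$$
Shrink $J$ to a Lebesgue point at which $\bar m$ is continuous. This gives $\min(w_i^+,w_i^-)=0$ a.e. Since $\alpha w_i^+-w_i^-\le\dot y_i\le w_i^+-\alpha w_i^-$, we conclude that

$$|v_i^j|\to|v_i|\ \text{weakly},\qquad \dot y_i=\lambda_iv_i\ \text{ a.e., with }\lambda_i\in[\alpha,1]. \tag{8}$$

It follows that $y\not\equiv0$. Otherwise (8) would give $\bar m=0$, so that $y^j$ and $h^j(y^j)$ would tend to zero uniformly on $[1/2,1]$. This is impossible, because the maximum defining $M_j$ is attained in $[T_j/2,T_j]$.

*Step 4: limiting equilibria.* Let $\Pi$ truncate each component to $[-2,2]$. Let $Z$ be the set of limits of sequences $\Pi z^j$ with $h^j(z^j)\to0$. Passing to a subsequence can only enlarge $Z$, and we shall do so finitely often. The set $Z$ contains $0$ and is closed under medians, by Lemma 2.1(ii). For each $z\in Z$,

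$$\sum_i\operatorname{sgn}(y_i(s)-z_i)\,v_i(s)\le0\quad\text{for a.e. }s. \tag{9}$$

To see this, note that Lemma 2.1(i) gives $\sigma^j\cdot v^j\le o(1)$ for sign vectors $\sigma^j$ of $y^j-z^j$. Where $y_i\ne z_i$, the signs $\sigma_i^j$ converge. Where $y_i=z_i$, we have $v_i=0$ a.e., and (8) makes the contribution of $v_i^j$ vanish.

Write $[0,z]$ for the box with opposite corners $0$ and $z$. For each nonzero sign pattern taken by $y$, choose a time $s$ at which it occurs. Put $z^j=x(sT_l)/M_j$, with $l=l(j)$ so large that
$$M_l/M_j\ge j,\qquad \|h^j(z^j)\|\le1/j.$$
This is possible by Step 1. A subsequence yields $z\in Z$ with $z_i=2\operatorname{sgn}y_i(s)$ whenever $y_i(s)\ne0$. Thus finitely many boxes $[0,z]$, $z\in Z$, cover the path $y$.

Since $[0,z]\cap[0,z']=[0,\operatorname{med}(0,z,z')]$, we may take this finite family to be closed under intersections and to contain $\{0\}$. Lemma 2.1(iii) joins the approximating points by monotone paths, whose truncations have length at most $4d$. By the Arzelà–Ascoli theorem, we may therefore assume that any two of the corners $z$ are joined by a continuous monotone path in $Z$.

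*Step 5: the contradiction.* Let $Q(s)$ be the smallest box of the family containing $y(s)$. The boxes are closed, so $Q(s')\supset Q(s)$ for $s'$ near $s$. Choose $s_1$ with $Q(s_1)=[0,z]$ maximal among the values of $Q$. Then $z\ne0$, and $\{s\mid Q(s)=[0,z]\}$ is relatively open and does not contain $0$.

Let $s_0$ be the left end of the component of this set that contains $s_1$. Then $y\in[0,z]$ on $[s_0,s_1]$, and $Q(s_0)=[0,z']$ is strictly smaller than $[0,z]$.

After reflections, $0\le z'\le z$. Let $q$ be a nondecreasing path in $Z$ from $z'$ to $z$. Add (9) for the points $0$ and $q(\theta)$, recalling that $v_i=0$ a.e. on each level set of $y_i$. This gives
$$\sum_{i:\,y_i>q_i(\theta)}v_i\le0\quad\text{a.e. on }[s_0,s_1].$$
By Lemma 2.5, $y(s_1)\in[0,z']$. This contradicts the definition of $Q(s_1)$. □

**COROLLARY 2.1**

*Assume (H1) and (H2).*

*(i) If $G$ is bounded, then $x(t)\to G$.*

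*(ii) Suppose that for some $C,N,\theta>0$,*
$$\operatorname{dist}(z,G)\le C(1+\|z\|)^Nm(z)^\theta,\qquad z\in R^d. \tag{10}$$
*Then $x(\cdot)$ has finite length, converges to a point of $G$, and satisfies $t\,m(x(t))\to0$.*

*Proof.* (i) Suppose that $\operatorname{dist}(x(t),G)\ge\varepsilon>0$ for arbitrarily large $t$. Join $0$ to these points by Lemma 2.1(iii). This yields points of the compact set $\{\operatorname{dist}(\cdot,G)=\varepsilon\}$ at which $m$ is arbitrarily small, which is impossible.

(ii) By Theorem 2.1 with $\kappa$ small, $D_k=\operatorname{dist}(x(2^k),G)$ is summable. Put $g_k=2^km(x(2^k))$ and $b_k=\beta_kM(2^{k+1})$. For large $k$, (7) gives
$$g_{k+1}\le\tfrac34g_k+2C(b_k+D_k).$$
On $[2^k,2^{k+1}]$, (5) bounds the length of $x$ by $g_k+3b_k$, and bounds $t\,m(x(t))$ by $2g_k+4b_k$. Summing, we obtain
$$M(2^{K+1})\le\text{const}(k_0)+C'M(2^{K+1})\sum_{k\ge k_0}\beta_k,$$
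with $C'$ independent of $k_0$ and $K$. So $M$ is bounded. Then $b_k$ and $g_k$ are summable, and the claims follow. □

## 3. Proof of Theorem 1.1

Let $x(t_n)=X(n)$, with linear interpolation. Then (4) holds if, for $t\in[t_n,t_{n+1})$, we put $\mu_i(t)=\mathbb I\{i\in Y_n\}$ and let $\xi_i(t)$ be the bracket in (3) minus $h_i(x(t))$.

**Lemma 3.1.** *(H1) holds a.s.*

*Proof.* Fix $i$. Let $\chi_k$ indicate that $i$ is updated in the block $\{kB,\dots,(k+1)B-1\}$, and let $\bar\chi_k\ge\delta$ be its conditional mean given the earlier blocks. By (2), the martingale $\sum_ka((k+1)B)(\chi_k-\bar\chi_k)$ converges a.s. Summing over the blocks that lie within $[t,t+\ell]$ gives
$$\int_t^{t+\ell}\mu_i\ge\delta\sum a((k+1)B)-o(1)\ge\delta\ell/B-o(1).$$
Take $\alpha=\delta/(3B)$. □

**Lemma 3.2.** *(H2) holds a.s.*

*Proof.* Put $\tau(n)=\max_{i,j}\tau_{ij}(n)$, and let $\Delta(t)=t_{n+1}-t_{n-\tau(n)}$ on $[t_n,t_{n+1})$. Since the stepsizes are nonincreasing,
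$$\Delta(t)\le(\tau(n)+1)\,t_{n+1}/(n+1).$$
The Cauchy–Schwarz and Hardy inequalities give $\sum_na(n)t_{n+1}/(n+1)\le2\sum_na(n)^2$. By (A2), therefore, $\int_0^\infty\Delta<\infty$ a.s.

If $\Delta(t)\le t/2$, then $\|\xi(t)\|\le2d\int_{t-\Delta(t)}^t\|\dot x\|$, and $\|\dot x(s)\|\le2M(t)/t+\|\xi(s)\|$ on that interval. If $\Delta(t)>t/2$, we use instead $\|\xi(t)\|\le C(d)M(t)$. In both cases,
$$\|\xi(t)\|\le C\Delta(t)\frac{M(t)}t+2d\int_{t/2}^t\|\xi(s)\|\,\mathbb I\{\Delta(t)\ge t-s\}\,ds.$$

For every $\rho>0$, the set $\{t\ge s\mid\Delta(t)\ge t-s\}$ has measure at most $\rho+\rho^{-1}\int_s^\infty\Delta$. So its measure tends to zero as $s\to\infty$. Integrating over $[2^k,2^{k+1}]$, we get
$$\beta_k\le C\int_{2^k}^{2^{k+1}}\Delta+o(1)(\beta_k+\beta_{k-1}).$$
This implies (H2). □

*Proof of Theorem 1.1.* Parts (a) and (b) follow from Theorem 2.1 and Corollary 2.1(i).

For (c) we use two facts about continuous semialgebraic functions on $R^d$ ([2], Proposition 2.6.2 and Theorem 2.6.6). They grow at most polynomially. If $f$ and $g$ are two of them and $g$ vanishes wherever $f$ does, then $g^N=uf$ for some integer $N\ge1$ and some continuous semialgebraic $u$. Taking $f=m$ and $g=\operatorname{dist}(\cdot,G)$ gives (10), so Corollary 2.1(ii) applies. □

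## 4. Proof of Theorem 1.2

It suffices to take $d=6$, since further components can be left fixed by $F$ and included in every $Y_n$. Four components will follow a bounded path of infinite length, built by a substitution of von Koch type. Their motion will drive the other two apart.

Let $u=(1,1,1,1,1,2)$. A *rise* is a positive multiple of $u$. A *dip* is a positive multiple of $u-4e_i$ for some $i\le4$.

**Lemma 4.1.** *There is a polygon $\gamma:[0,\infty)\to R^6$ with vertices $z^k=\gamma(k)$ and $z^0=0$, made of rises and dips with no two dips adjacent, such that:*

*(i) its first four components stay in $[0,1]$ and converge, while $\gamma_6=2\gamma_5\to\infty$;*

*(ii) for $s<t\le\infty$, at least three of the first four components of $\gamma(t)-\gamma(s)$ are positive.*

*Proof.* Let $\Gamma_0$ be the rise $u$. Let $\Gamma_{n+1}$ consist of five copies of $\frac15\Gamma_n$, separated by the four dips $\frac1{20}(u-4e_i)$. In the first four components, $\Gamma_n$ runs from $0$ to $(1,1,1,1)$. Its fifth component increases by $1+n/5$.

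Consider the first four components only. We claim that (ii) holds on $\Gamma_n$, and that all four components are positive for chords from its first point or to its last point. Assume this for $n$, and take an arc of $\Gamma_{n+1}$ that is not contained in one copy. Its nondegenerate portions within copies contribute positively to every component.

If the arc uses at most one dip, three components are positive. If it uses two dips, or uses a dip and contains an end of $\Gamma_{n+1}$, it contains a whole copy. That copy adds $1/5$ to every component, whereas the dips remove at most $3/20$ from any one. This proves the claim.

Now concatenate the polygons $2^{-n}\Gamma_{2^n}$, $n\ge1$. □

In the rest of this section, "within" refers to the $\infty$-norm, and implied constants are absolute. Edge $k$ is $[z^{k-1},z^k]$. Let $J_k\subset\{1,2,3,4\}$ consist of three components that increase on both edges at $z^k$, and let $i_k$ be the fourth. Put
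$$b^k=\tfrac13(\pm e_{i_k}+e_5+e_6),\qquad c^k=\sum_{j\in J_k}e_j+b^k,$$
with the sign chosen so that $c^k$ has the sign pattern of edge $k$.

By Lemma 4.1 and compactness, there are $1>\varepsilon_1>\varepsilon_2>\dots>0$ with two properties. Each component of $z^k-z^{k-1}$ has modulus at least $\varepsilon_k$. For $t\ge k+1$, three of the first four components of $\gamma(t)-z^k$ exceed $3\varepsilon_k$.

For a small $\beta>0$, put $\delta_k=\beta2^{-k}\varepsilon_{k+1}$, and choose positive weights with
$$w_k\le\beta2^{-k}\delta_k^2,\qquad w_{k+1}\le\beta\delta_kw_k.$$
Since $z_5^k\to\infty$, there is a bounded smooth function $g$ with $0<g'\le1$ and $g(\infty)-g(z_5^{k-1}-1)\le w_{k+2}$ for all $k\ge1$.

For $j\in J_k$, let $\phi_j=\min\big(1,(z_j^k+2\delta_k-x_j)^+/\delta_k\big)$. Define
$$K^k(x)=\sum_{j\in J_k}\min(\phi_j,\operatorname{med}\phi)\,e_j+(\min\phi)\,b^k,$$
$$h(x)=\sum_{k\ge1}w_kK^k(x)+\big(g(x_6)-g(x_5)\big)(e_5-e_6),\qquad F(x)=x+h(x).$$
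Then $K^k=c^k$ if $x_j\le z_j^k+\delta_k$ for all $j\in J_k$. Also $K^k=0$ if $x_j\ge z_j^k+2\delta_k$ for two $j\in J_k$. In particular,

$$K^k=0\quad\text{within }\varepsilon_k\text{ of }\gamma([k+1,\infty)). \tag{11}$$

**Lemma 4.2.** *$F$ is 1-nonexpansive, and $\emptyset\ne G\subset\{x_5=x_6\}$.*

*Proof.* Almost everywhere, $\partial_jK^k$ is one of
$$0,\qquad-(e_j+b^k)/\delta_k,\qquad-(e_j+e_{j'})/\delta_k\quad(j'\ne j),$$
and it vanishes unless $j\in J_k$. Since $\|b^k\|=1$, its $j$th entry is nonpositive and dominates the sum of the moduli of the others. The same holds for the term involving $g$. Also $\partial_jh_j\ge-1$, because $\sum_kw_k/\delta_k\le1$. So $F$ is Lipschitz and the columns of its Jacobian have 1-norm at most one.

Finally, $(3,3,3,3,0,0)\in G$, and $h_5-h_6=2(g(x_6)-g(x_5))$. □

*Proof of Theorem 1.2.* Start at $0$ and update one component at a time, in stages. At the start of stage $k$, we require $X$ to be within $\varepsilon_k/2$ of $z^{k-1}$. If $k>1$, we also require $X_j\ge z_j^{k-1}+2\delta_{k-1}$ for $j\in J_{k-1}$. Each stage has two parts.

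*Along the edge.* Let $\zeta$ be the vector from the starting point to $z^k$, and let $\Lambda=\sum_i\zeta_i/c_i^k=O(1)$. Select $i$ with probability $\zeta_i/(c_i^k\Lambda)$ until the stepsizes used add up to at least $\Lambda/w_k$. These probabilities exceed an absolute positive constant.

As long as $X$ remains within $\delta_k$ of the segment from the starting point to $z^k$, we have
$$h(X)=w_kc^k+O(w_{k+1}).$$
Indeed, $K^k=c^k$ there, and $K^l=0$ for $l\le k-2$ by (11). Also $K^{k-1}$ remains zero, by induction on the steps, because the components in $J_{k-1}$ can only increase.

The deviation from uniform motion along the segment is thus a martingale of variance $O(w_k)$, plus a term $O(w_k+w_{k+1}/w_k)=O(\beta\delta_k)$. Apply Kolmogorov's inequality to the process stopped on leaving this neighbourhood. Except with probability $O(\beta2^{-k})$, the deviation stays below $\delta_k$, and $X$ ends within $\delta_k$ of $z^k$.

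*At the vertex.* Now select components uniformly until $X_j\ge z_j^k+2\delta_k$ for all $j\in J_k$. Declare failure if $X$ ceases to be within $\varepsilon_{k+1}/2$ of $z^k$.

Until then, $h$ differs from $w_kK^k+w_{k+1}c^{k+1}$ by at most $w_{k+1}/6$ in the 1-norm. So $h_j\ge w_{k+1}/6$ for all $j\in J_k$. The index $j$ with the largest $\phi_j$ has $K_j^k\ge\|K^k\|/4$, and hence $h_j\ge\|h\|/30$.

Consider
$$\Phi=\sum_{j\in J_k}(z_j^k+3\delta_k-X_j)^+.$$
It is at most $12\delta_k$ initially and never increases. Steps are smaller than $\delta_k$, so the conditional expected decrease of $\Phi$ at step $n$ is at least $a(n)\|h(X(n))\|/180$. This part therefore ends a.s., and its expected path length is $O(\delta_k)$. It fails with probability $O(\delta_k/\varepsilon_{k+1})=O(\beta2^{-k})$. If it succeeds, stage $k+1$ can begin.

After any failure, select uniformly for ever. The resulting implementation is simple. With probability $1-O(\beta)$ all stages succeed, and then $X_6(n)-X_5(n)\to\infty$. Lemma 4.2 completes the proof. □

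## 5. Proof of Theorem 1.3

Theorem 1.2 covers the weighted 1-norms, after a rescaling of coordinates. For the remaining norms, linear maps suffice. The classical divergence theorem for linear maps [6] uses delays, which are not allowed here.

In this section $\|\cdot\|$ is an arbitrary norm, with unit ball $\mathcal B$ and dual ball $\mathcal B^*$. A *dual pair* is $(x,f)\in\mathcal B\times\mathcal B^*$ with $f\cdot x=1$. A matrix $A$ is *dissipative* if $f\cdot Ax\le0$ for all dual pairs. It is *unstable* if some product of matrices $e^{DA}$, with $D$ nonnegative and diagonal, has spectral radius greater than one. Call the norm *bad* if some dissipative matrix is unstable.

By Lumer's formula [3], the right derivative of $\|I+sA\|$ at $s=0$ is the maximum of $f\cdot Ax$ over dual pairs. Instability survives small perturbations and positive scaling. So a bad norm has arbitrarily small unstable matrices $A$ with $\|I+A\|<1$.

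Let $P_S$ be the projection onto the coordinates in $S$. If $A_{ii}<0$, then $\lim_{t\to\infty}e^{tP_{\{i\}}A}$ *relaxes* component $i$: it solves $(Ax)_i=0$ for $x_i$. Relaxations may therefore be used in proving instability.

**Lemma 5.1.** *Every norm other than the weighted 1-norms and $\infty$-norms is bad.*

*Proof.* Take a norm that is not bad. We begin with three observations.

- $\|P_S\|\le1$. Otherwise there are $u\in\mathcal B$ and $f\in\mathcal B^*$ with $f\cdot P_Su>1$. Then $A=uf^T-I$ is dissipative, and $P_SA$ has a positive eigenvalue.
- Restrictions to coordinate subspaces are not bad. An unstable $A$ there with $\|I+A\|<1$ would extend to $(I+A)P_S-I$.
- The dual norm is not bad, since $(e^{DA})^T=A^Te^{DA^T}(A^T)^{-1}$ for invertible $A$.

Rescale so that $\|e_i\|=1$. By the first observation, restriction commutes with duality, and dual pairs satisfy $|x_i|,|f_i|\le1$ and $f_ix_i\ge0$. We show by induction on $d\ge2$ that the norm is the 1-norm or the $\infty$-norm.

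Let $\bar x$ be the mean of $x_2,\dots,x_d$, and let $Ax=((1+\varepsilon)\bar x,-x_1,\dots,-x_1)-x$. Relaxing $2,\dots,d,1$ in turn multiplies $x_1$ by $-(1+\varepsilon)$. So $A$ is not dissipative, and for each $\varepsilon>0$ some dual pair satisfies

$$(1+\varepsilon)f_1\bar x-x_1(f_2+\dots+f_d)>1. \tag{12}$$

*The case $d=2$.* Here (12) forces $f_1x_2>0$, and hence $f_2x_1\ge0$. Letting $\varepsilon\to0$ gives, up to sign, a dual pair with $f_1=x_2=1$ and $f_2x_1=0$. Since $x_1+f_2=1$, the vector $(1,1)$ lies in $\mathcal B$ or in $\mathcal B^*$. By reflection, so does $(1,-1)$. If both lie in the same ball, we are done.

Otherwise, up to a reflection, the norm is $\max(|x_1|,|x_2|,|x_1-x_2|)$. Let $I+A$ be its isometry $x\mapsto(x_1-x_2,x_1)$. Applying $e^{3P_{\{1\}}A}$ and then relaxing $2$ sends $(1,1)$ to $(-2,-2)$. So this norm is bad.

*The case $d\ge3$.* Each pair of coordinates carries the 1-norm or the $\infty$-norm. Suppose that both types occur. Then they occur within one triple. After passing to the dual if necessary, $\{1,2\}$ is of the first type, and $\{1,3\}$, $\{2,3\}$ are of the second. Convexity and $\|P_S\|\le1$ force the norm on this triple to be $\max(|x_1|+|x_2|,|x_3|)$. Let $I+A$ be its isometry
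$$x\mapsto\big(\tfrac12(x_1+x_2+x_3),\ \tfrac12(x_3-x_1-x_2),\ x_2-x_1\big).$$
Relaxing $2,1,2,3$ in turn sends $(x_1,x_3)$ to $\big(\frac13(4x_3-x_1),\frac19(4x_1-13x_3)\big)$. The characteristic polynomial $z^2+\frac{16}9z-\frac19$ has a root below $-1$, a contradiction.

By duality and induction, we may now assume that all proper restrictions are $\infty$-norms. Then any $d-1$ entries of $f\in\mathcal B^*$ have absolute sum at most one.

In (12) we may take $x_1,f_1\ge0$. Necessarily $f_1\bar x>0$, so $x_k>0$ and $f_k\ge0$ for some $k\ge2$. Hence $-x_1(f_2+\dots+f_d)\le1-f_1$, which gives $(1+\varepsilon)\bar x>1$. For small $\varepsilon$, all of $x_2,\dots,x_d$ are then positive. So $f_2,\dots,f_d\ge0$ and $(1+\varepsilon)f_1>1$. In the limit, $f=e_1$ and $x=(1,\dots,1)$. By reflection, $\mathcal B$ contains every vertex of the cube, so it is the cube. □

*Proof of Theorem 1.3.* It remains to treat a bad norm. Take an unstable $A$ with $\|I+A\|<1$ and all $|A_{ii}|<1$. Put $F=I+A$, so that $G=\{0\}$.

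Let $Q=e^{D_r A}\cdots e^{D_1A}$ have spectral radius greater than one. After a perturbation, $D_j=\ell_j\operatorname{diag}(\pi^j)$, with $\ell_j>0$ and $\pi^j$ a strictly positive probability vector. Divide time periodically into intervals of lengths $\ell_1,\dots,\ell_r$. Select single components independently, with law $\pi^j$ when $t_n$ lies in an interval of type $j$.

The noise in the random coefficient matrices is a convergent martingale, by (2). Summation by parts and the Gronwall lemma then show that the transition matrix over the $k$th period tends a.s. to $Q$. All matrices near $Q$ preserve and uniformly expand a cone around the dominant spectral subspace of $Q$. Each step of (3) is invertible, so the initial points with bounded orbits a.s. form a proper subspace. By Fubini's theorem, almost every initial point has an a.s. unbounded orbit. □

## 6. Examples

The first three examples are covered by Theorem 1.1. The last two show its limits.

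(i) *Flow networks:* Let
$$H_i(x)=u_i-\psi_i(x_i)+\sum_{j\ne i}\big(\phi_{ji}(x_j,x_i)-\phi_{ij}(x_i,x_j)\big).$$
Assume that all these functions are Lipschitz, that $\psi_i$ is nondecreasing, and that each flow $\phi_{ij}$ is nondecreasing in its first argument and nonincreasing in its second. Then $I+cH$ is 1-nonexpansive for small $c>0$. If an equilibrium exists and the data are semialgebraic, (3) converges to an equilibrium. No symmetry, connectivity or strict monotonicity is needed.

(ii) *Clearing and traffic equations:* For substochastic $P$, the map $F(x)=\min(\bar p,\,b+P^Tx)$ is 1-nonexpansive and piecewise affine. This includes the clearing model of [8], also when the clearing vector is not unique.

(iii) *Signed interactions:* Let $F(x)=b+A\phi(x)$, where the columns of $A$ have 1-norm at most one and $\phi$ acts componentwise by 1-Lipschitz functions. Such a map need not preserve order. The theorem applies whenever it has a fixed point.

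(iv) *The exponent:* Let $d=1$, $N\ge2$, and $h(x)=-x^N/N$ on $[0,1]$, extended continuously by constants. From $X(0)=1$, the synchronous residual is of exact order $t_n^{-1-1/(N-1)}$. So no exponent below $-1$ holds for all semialgebraic maps.

(v) *Delays without tapering:* In $R^4$, let $u^i=(1,1,1,1)-2e_i$ and
$$F_i(x)=\tfrac12\big[(2-\|x-u^i\|_1)^+-(2-\|x+u^i\|_1)^+\big].$$
The eight open balls involved are disjoint, so $F$ contracts the 1-norm by the factor $1/2$. Take unit steps, update all components, and let $\tau_{ii}=0$ and $\tau_{ij}=1$ for $j\ne i$. The recursion then has the periodic solution $(-1)^n(1,1,1,1)$, which could not happen for a contraction in the $\infty$-norm.

We have not determined whether Theorem 1.2 holds for some $d\le5$, or for some order-preserving $F$.
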